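\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{Course Allocation with Credits:\\ Dichotomies for Pair-Size and First-Coalition Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An instance of {\sc course allocation} consists of students and courses that rank one another. Courses carry credits, and each student may take only certain combinations of courses. Rodr\'iguez and Manlove defined four kinds of stability for this problem, and stated that the weakest, pair-size stability, can be achieved under all downward-feasible constraints. We show that this statement fails under timetable clashes, and we replace it with an exact characterisation. For each of pair-size, first-coalition and pair stability we give an exchange property of a student's constraints. If every permitted constraint has the property, then a stable matching always exists and can be found in polynomial time. If even one lacks it, then a stable matching may not exist, and deciding existence is NP-hard. For coalition stability we prove such a dichotomy when there are two credit values and a common credit limit is the only constraint on students. Finally, suppose that students are ranked in a master list and are constrained only by credit limits. We show that a maximum size pair-size-stable, coalition-stable or first-coalition-stable matching can then be approximated within $2+\varepsilon$, but not within $2-\varepsilon$ unless P $=$ NP.
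\end{abstract}

\noindent
{\bf Keywords:} course allocation; credits; downward-feasible constraints; complexity dichotomy; master list; stable matching

\section{Introduction}
\subsection{Background and motivation}
When a university assigns students to optional courses, seats are scarce, some students have priority over others, and each student's selection has to fit both a credit limit and a timetable. An allocation is \emph{stable} if no student can improve her selection by claiming seats that are empty or are held by students of lower priority.

Once courses carry different numbers of credits, there are several ways to say what an improvement is. Rodr\'iguez and Manlove \cite{RM} studied four of them. Under \emph{pair stability}, a student may claim one course and drop any courses that she likes less. \emph{Pair-size stability} permits this only if her credit total does not fall. \emph{Coalition stability} and \emph{first-coalition stability} keep the condition on credits, but let her claim several courses at once.

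Their positive result for arbitrary preferences \cite[Theorem 2]{RM} says that a pair-size-stable matching always exists, and that it is found by running Deferred Acceptance on one credit value at a time, largest first. The result is stated for all \emph{downward-feasible} constraints, that is, all constraints under which a subset of a permitted selection is again permitted. It is correct when credit limits are the only constraints. However, Example~\ref{ex:clash} below has two students, three one-credit courses and a simple timetable, and it has no pair-size-stable matching. This raises two questions. Which constraints do guarantee a pair-size-stable matching? And for which constraints can a stronger form of stability be guaranteed?

\subsection{Related work}
When every course has one seat and students are constrained only by credit limits, the model is {\sc hospitals/residents with sizes}. McDermid and Manlove \cite{MM} showed that deciding the existence of a pair-stable matching is NP-complete in that setting. Pair-size stability was studied there by Delacr\'etaz \cite{Del} and by Balasundaram et al.\ \cite{BKLN}, who proved existence independently of \cite{RM}. NP-hardness for first-coalition stability is \cite[Theorem 4]{RM}. Coalition stability was left open in \cite{RM}, and was shown to be NP-hard by Hu and Plaxton \cite{HP}. The reductions in these three hardness proofs use credits and credit limits in $\{1,2\}$. Downward-feasible constraints were introduced by Utture et al.\ \cite{USKN}.

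Fleiner \cite{Fle} extended the theorem of Gale and Shapley \cite{GS} to matroid constraints, and his result gives pair-stable matchings whenever each student's selections form a matroid. In the other direction, maximal domain theorems such as that of Hatfield and Kominers \cite{HK} show that substitutable choice is needed to guarantee stability. Those theorems assume that an agent has a single choice from each set of offers. Under the three credit-preserving definitions a student may have several stable selections, and the boundary turns out to lie elsewhere. Our exchange properties are credit-sensitive relaxations of the description of matroids as $1$-extendible systems, due to Mestre \cite{Mes}. Our reductions treat students as gates of a network, a viewpoint that goes back to Mayr and Subramanian \cite{MS,Sub}.

With a master list of students, finding a maximum size stable matching is NP-hard under the three credit-preserving definitions \cite[Theorems 5--8]{RM}. For pair-size stability with one seat per course and arbitrary preferences, Balasundaram et al.\ \cite{BKLN} gave an approximation ratio that depends on the credit values and approaches $3$ in the worst case.

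\subsection{Our contributions}
Our main result is Theorem~\ref{thm:main}. It classifies every family of downward-feasible constraints under pair-size stability and under first-coalition stability. In both cases, either the algorithm of \cite{RM} always returns a stable matching, or a stable matching may fail to exist and deciding existence is NP-hard. The theorem thus gives the largest family of constraints for which \cite[Theorem 2]{RM} is true, and the largest family for which its conclusion can be strengthened to first-coalition stability. The same proof covers pair stability, where the tractable constraints are the matroids and the positive half is Fleiner's theorem. It also covers stability under additive utilities, a direction proposed in \cite{RM} (Corollary~\ref{cor:additive}).

For coalition stability we do not classify all constraints. We do classify all systems with two credit values and a common credit limit (Theorem~\ref{thm:two}). This extends the hardness result of Hu and Plaxton from credits $1$ and $2$ to every such system outside an explicit tractable family. Lastly, Theorems~\ref{thm:approx} and~\ref{thm:inapprox} sharpen the NP-hardness results for master lists to an exact approximation threshold. Table~\ref{tab:results} collects these results.

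\begin{table}[h]\small
\centering
\begin{tabular}{|r|c|c|c|}
\cline{2-4}
\multicolumn{1}{r|}{} & first-coalition & coalition & pair-size\\
\hline
Finding, arbitrary constraints & {\sc fc}-regular [T\ref{thm:main}] & partly open & {\sc ps}-regular [T\ref{thm:main}]\\
\hline
Finding, two credit values, common limit & \eqref{eq:star} [T\ref{thm:two}] & \eqref{eq:star} [T\ref{thm:two}] & always \cite{BKLN,RM}\\
\hline
Max size, master list & $2$ [T\ref{thm:approx}, T\ref{thm:inapprox}] & $2$ [T\ref{thm:approx}, T\ref{thm:inapprox}] & $2$ [T\ref{thm:approx}, T\ref{thm:inapprox}]\\
\hline
\end{tabular}
\caption{The first two rows give the condition under which a stable matching always exists and can be found in polynomial time; when it fails, the problem is NP-hard. The last row gives the approximation threshold, assuming P $\neq$ NP. In the last two rows students are constrained only by credit limits. T stands for Theorem.}
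\label{tab:results}
\end{table}

\subsection{Structure of the paper}
Section~\ref{sec:model} sets out the model. Section~\ref{sec:find} proves the dichotomies, and Section~\ref{sec:max} proves the approximation results. Section~\ref{sec:conclusion} describes what remains open.

\section{Model}\label{sec:model}
We use the model of \cite{RM}. An instance of {\sc course allocation} ({\sc ca}) has a set $S$ of $n$ students and a set $C$ of $m$ courses. Student $s$ has a strict order $\succ_s$ on her set $P(s)$ of acceptable courses, and each course has a strict order on the students who find it acceptable. Course $c$ has a positive integer number $O(c)$ of \emph{credits} and an \emph{upper quota} $q^+(c)$. For a set $Y$ of courses we write $O(Y)$ for its total number of credits, and $Y+c$ and $Y-c$ for $Y\cup\{c\}$ and $Y\setminus\{c\}$.

Student $s$ has a non-empty family $F_s$ of subsets of $P(s)$, closed under taking subsets. Its members are her \emph{bundles}. We include her credit limit $T(s)$ in $F_s$, so that every bundle $Y$ has $O(Y)\le T(s)$. As in \cite{RM}, membership of $F_s$ can be tested in polynomial time. A \emph{matching} $M$ gives each student $s$ a bundle $C_M(s)$, and gives each course $c$ at most $q^+(c)$ students. Its \emph{size} is $\sum_{s\in S}O(C_M(s))$.

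A course $c\in P(s)$ is \emph{available} to $s$ in $M$ if it has fewer than $q^+(c)$ students whom it prefers to $s$. Let $A_M(s)$ be the set of such courses. It consists of the courses that $s$ holds and those that would be willing to block with her. The four definitions of \cite{RM} can therefore be stated one student at a time.

\begin{definition}
Let $A\subseteq P(s)$ and let $Y\subseteq A$ be a bundle. A \emph{move} is a pair $(B,D)$ with $\emptyset\ne B\subseteq A\setminus Y$, $D\subseteq Y$ and $(Y\setminus D)\cup B\in F_s$. The move \emph{blocks} under
\begin{itemize}
\item \emph{pair stability} ({\sc p}) if $B$ is a single course that $s$ prefers to every course in $D$;
\item \emph{first-coalition stability} ({\sc fc}) if $O(B)\ge O(D)$ and $s$ prefers some course in $B$ to every course in $D$;
\item \emph{coalition stability} ({\sc c}) if $O(B)\ge O(D)$ and $s$ prefers every course in $B$ to every course in $D$;
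\item \emph{pair-size stability} ({\sc ps}) if $O(B)\ge O(D)$ and $B$ is a single course that $s$ prefers to every course in $D$.
\end{itemize}
For a definition {\sc x}, the bundle $Y$ is {\sc x}-\emph{stable in $A$} if no move blocks. A matching $M$ is {\sc x}-\emph{stable} if $C_M(s)$ is {\sc x}-stable in $A_M(s)$ for every student $s$.
\end{definition}

Each kind of stability in this list implies the next \cite[Proposition 1]{RM}. Adding one course and dropping nothing blocks under all four. In particular, if $A$ is itself a bundle then it is the only stable bundle in $A$.

Given a linear order on $A$, the \emph{greedy bundle} is obtained by scanning $A$ in that order and taking each course that can be added to those already taken. Deleting a skipped course from $A$ does not change the result. Moreover, if $Y\subseteq A$ is any other bundle, then the first course on which the two bundles differ belongs to the greedy one. We call this course the \emph{first difference}. Write $G_\succ(A)$ for the greedy bundle under the student's preference order. Write $G_\rhd(A)$ for the greedy bundle under her \emph{credit order} $\rhd$, which sorts courses by decreasing credits and breaks ties by preference.

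\begin{lemma}\label{lem:greedy}
For every student $s$ and every $A\subseteq P(s)$:
\begin{enumerate}
\item[(i)] $G_\succ(A)$ is the unique pair-stable bundle in $A$;
\item[(ii)] if no bundle in $A$ has more credits than $G_\succ(A)$, then $G_\succ(A)$ is the unique first-coalition-stable bundle in $A$;
\item[(iii)] $G_\rhd(A)$ is pair-size-stable in $A$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $G=G_\succ(A)$. A move blocking $G$ under {\sc p} would produce a bundle whose first difference from $G$ lies outside $G$. So $G$ is pair-stable, and hence first-coalition-stable. Let $Y\ne G$ be a bundle in $A$, with first difference $c$. Then $(\{c\},Y\setminus G)$ blocks $Y$ under {\sc p}, which proves (i). If $O(G)\ge O(Y)$, then $(G\setminus Y,Y\setminus G)$ blocks $Y$ under {\sc fc}, which proves (ii).

If $(\{c\},D)$ blocks $G_\rhd(A)$ under {\sc ps}, then each $d\in D$ has $O(d)\le O(c)$ and $c\succ_s d$, so $c\rhd d$. Again the first difference would lie outside the greedy bundle. This proves (iii).
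\end{proof}

To classify constraints, we separate them from preferences.

\begin{definition}
A \emph{type} is a triple $(E,O,F)$, where $E$ is a finite set of courses with credits $O$, and $F$ is a non-empty family of subsets of $E$ closed under taking subsets. Student $s$ \emph{has} this type if there is a credit-preserving injection $\varphi:P(s)\to E$ such that $Y\in F_s$ if and only if $\varphi(Y)\in F$. For a finite or infinite set $\Gamma$ of types, a \emph{$\Gamma$-instance} is an instance in which every student has a type in $\Gamma$. Its preference orders and upper quotas are arbitrary.
\end{definition}

\section{Finding a stable matching}\label{sec:find}
\subsection{Exchange properties}
We begin with the counterexample to \cite[Theorem 2]{RM}. It has the preference lists of \cite[Example 1]{RM}, which come from \cite{MM}, but a timetable clash takes over the role of the two-credit course.

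\begin{example}\label{ex:clash}
Course $a$ runs in the morning, $b$ in the afternoon and $c$ all day, so $c$ cannot be combined with either of the others. Each has one credit and upper quota $1$. The credit limits are $T(s_1)=2$ and $T(s_2)=1$, and the lists are
\[
s_1: a\succ c\succ b,\qquad s_2: b\succ a,\qquad a: s_2\succ s_1,\qquad b: s_1\succ s_2,\qquad c:s_1.
\]
Consider a pair-size-stable matching. If $s_1$ holds $b$, then $s_2$ must hold $a$. So $s_1$ holds only $b$, and she blocks by exchanging it for $c$. If $s_1$ does not hold $b$, then $s_2$ must hold $b$, so $a$ is available to $s_1$. She must hold $a$, since otherwise she could add it or exchange $c$ for it. But then she blocks by adding $b$. Hence no pair-size-stable matching exists.
\end{example}

The step of the proof in \cite{RM} that fails is the assumption that Deferred Acceptance produces a stable outcome among courses of equal credits. That step needs an exchange property, which we now define.

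\begin{definition}
In a type $(E,O,F)$, an \emph{exchange triple} $(H,L,c)$ consists of disjoint sets $H,L\subseteq E$ and a course $c\in E\setminus(H\cup L)$ such that $H\cup L\in F$ and $H+c\in F$. A \emph{repair} is a set $D\subseteq L$ such that $(H\cup(L\setminus D))+c\in F$. The triple is \emph{sorted} if $O(h)\ge O(c)\ge O(d)$ for all $h\in H$ and $d\in L$. It is \emph{level} if it is sorted and $O(d)=O(c)$ for all $d\in L$. The type is
\begin{itemize}
\item {\sc ps}-\emph{regular} if every level triple has a repair $D$ with $|D|\le1$;
\item {\sc fc}-\emph{regular} if every sorted triple has a repair $D$ with $|D|\le1$ or $O(D)<O(c)$;
\item {\sc p}-\emph{regular} if every exchange triple has a repair $D$ with $|D|\le1$.
\end{itemize}
\end{definition}

The {\sc p}-regular types are exactly the matroids \cite{Mes}. Every {\sc p}-regular type is {\sc fc}-regular, and every {\sc fc}-regular type is {\sc ps}-regular. A credit limit on its own is always {\sc ps}-regular.

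\begin{theorem}\label{thm:main}
Let {\sc x} be one of {\sc ps}, {\sc fc} and {\sc p}, and let $\Gamma$ be any set of types.
\begin{enumerate}
\item[(a)] If every type in $\Gamma$ is {\sc x}-regular, then every $\Gamma$-instance has an {\sc x}-stable matching. One can be found in polynomial time, using $O(nm^2)$ feasibility tests.
\item[(b)] Otherwise, some $\Gamma$-instance has no {\sc x}-stable matching, and it is NP-hard to decide whether a given $\Gamma$-instance has one. This holds even if all students have the same fixed type and all upper quotas are $1$.
\end{enumerate}
\end{theorem}

We prove the two parts in the next two subsections.

\subsection{Regular constraints}
Algorithm~\ref{alg:rounds} processes the courses in rounds. When the rounds are the classes of courses with equal credits, in decreasing order of credits, it is Algorithm 1 of \cite{RM}.

\begin{algorithm}[h]
\small
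\caption{Deferred Acceptance in rounds}\label{alg:rounds}
\begin{algorithmic}[1]
\REQUIRE a {\sc ca} instance and an ordered partition $C_1,\dots,C_R$ of $C$
\STATE $M:=\emptyset$;
\FOR{$r=1,\dots,R$}
\WHILE{some $s$ has not yet applied to some $c\in C_r$ with $C_M(s)+c\in F_s$}
\STATE $s$ applies to her best such course $c$, and $(s,c)$ is added to $M$;
\STATE if $c$ exceeds its quota, it rejects its worst student, and that pair leaves $M$;
\ENDWHILE
\ENDFOR
\RETURN $M$;
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:rounds}
Suppose that for every student $s$, every $r$ and every bundle $H\subseteq C_1\cup\dots\cup C_{r-1}$ of $s$, the family $\{Y\subseteq C_r: H\cup Y\in F_s\}$ is a matroid. Then in the output $M$ of Algorithm~\ref{alg:rounds}, each student $s$ holds the greedy bundle of $A_M(s)$ for the order that sorts courses first by round and then by preference.
\end{lemma}
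\begin{proof}
Fix $s$ and $r$. Let $H$ be her bundle from the earlier rounds, which no longer changes, and work in the corresponding matroid. At any moment, let $Y$ be the set of courses of $C_r$ that she holds, and let $N$ be the set of courses of $C_r\cap P(s)$ that have not rejected her. Thus $N\setminus Y$ consists of those to which she has not applied. Let $G(N)$ be the greedy basis of $N$ in her preference order. We claim that $Y\subseteq G(N)$ throughout the round.

In a matroid, a course of $N$ belongs to $G(N)$ if and only if it is not spanned by the better courses of $N$. So when a course rejects $s$ and leaves $N$, all other members of $G(N)$ remain in $G(N)$. Now suppose that $s$ applies to $c$. Since $Y\subseteq G(N)$, she could have applied to any member of $G(N)\setminus Y$. Hence all members of $G(N)$ better than $c$ lie in $Y$. As $Y+c$ is independent, the greedy scan takes $c$. This proves the claim.

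At the end of the round she has no course left to apply to, so $Y=G(N)$. A course that rejected her is full of better students, and is therefore unavailable. Thus $Y\subseteq A_M(s)\cap C_r\subseteq N$, which gives $Y=G(A_M(s)\cap C_r)$. Applying this to $r=1,\dots,R$ proves the lemma.
\end{proof}

Call $u:P(s)\to\mathbb{R}_{>0}$ a \emph{utility function} for $s$ if $c\succ_s d$ implies $u(c)>u(d)$, and extend it additively to bundles.

\begin{lemma}\label{lem:opt}
Let $s$ have an {\sc fc}-regular type, let $u$ be a utility function for $s$, and let $A\subseteq P(s)$. Then $G_\rhd(A)$ is the unique bundle $Y\subseteq A$ that maximises $(O(Y),u(Y))$ lexicographically.
\end{lemma}
\begin{proof}
Suppose that $Y\ne G_\rhd(A)$ is a maximiser, and let $c\in G_\rhd(A)\setminus Y$ be the first difference in the credit order. Let $H$ be the set of members of $Y$ that precede $c$, and let $L=Y\setminus H$. As $H+c\subseteq G_\rhd(A)$, the triple $(H,L,c)$ is a sorted exchange triple. It therefore has a repair $D$ such that either $O(D)<O(c)$, or $D=\{d\}$ with $O(d)=O(c)$. In the second case $c\rhd d$ gives $u(c)>u(d)$. In both cases $(Y\setminus D)+c$ is better than $Y$, a contradiction.
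\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Run Algorithm~\ref{alg:rounds}. For {\sc ps} and {\sc fc} the rounds are the credit classes in decreasing order, and for {\sc p} there is a single round. There are at most $nm$ applications and $nm$ rejections, and after each of them one student rescans at most $m$ courses. This gives the bound on the number of tests.

We check the hypothesis of Lemma~\ref{lem:rounds}. Let $Y$ and $Y'$ belong to the family in that lemma, with $|Y|<|Y'|$. For $c\in Y\setminus Y'$, the triple $(H\cup(Y\cap Y'),\,Y'\setminus Y,\,c)$ is an exchange triple, and it is level when the rounds are credit classes. By regularity we can insert $c$ into $Y'$ while deleting at most one member of $Y'\setminus Y$. Repeating this step gives a member of the family that contains $Y$, is contained in $Y\cup Y'$, and has at least $|Y'|$ elements. So $Y$ can be augmented from $Y'$, and the family is a matroid.

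For {\sc p}, each student therefore holds $G_\succ(A_M(s))$, and Lemma~\ref{lem:greedy}(i) applies. For {\sc ps} and {\sc fc} she holds $G_\rhd(A_M(s))$, and Lemma~\ref{lem:greedy}(iii) settles {\sc ps}. For {\sc fc}, give her $i$th choice utility $2^{-i}$. A move $(B,D)$ then blocks exactly when $O(B)\ge O(D)$ and $u(B)>u(D)$, and Lemma~\ref{lem:opt} rules this out.
\end{proof}

\subsection{Irregular constraints}
We first show that every irregular type contains a configuration in which a student's behaviour is forced. When a set appears in a preference list, its members may be listed in any order.

\begin{lemma}\label{lem:obstruction}
Let {\sc x} be one of {\sc ps}, {\sc fc} and {\sc p}, and suppose that $(E,O,F)$ is not {\sc x}-regular. Then there are pairwise disjoint sets $Z,\{c\},D\subseteq E$ with $|D|\ge2$ such that
\[
Z+c\in F,\qquad Z\cup D\in F,\qquad Z+c+d\notin F\quad\text{for all }d\in D,
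\]
and such that the following hold for every $d\in D$.
\begin{enumerate}
\item[(i)] Let a student have the list $Z\succ d\succ c\succ D-d$. If all her courses are available, then her only {\sc x}-stable bundle is $Z\cup D$. If all except $d$ are available, then it is $Z+c$.
\item[(ii)] Let a student have the list $Z\succ c\succ d$. If all her courses are available, then her only {\sc x}-stable bundle is $Z+c$.
\end{enumerate}
\end{lemma}
\begin{proof}
Among the triples $(H,L,c)$ that violate {\sc x}-regularity, choose one with $|H\cup L|$ minimum. Starting from $H+c$, scan $L$ in non-increasing order of credits and add each course that fits. Call the result $Z+c$, and let $D=L\setminus Z$. The displayed conditions hold by construction. Since $D$ is a repair, $|D|\ge2$. Each bundle named in (i) and (ii) is $G_\succ(A)$ for the relevant available set $A$, so it is stable under every definition. It remains to prove uniqueness, which for {\sc p} is Lemma~\ref{lem:greedy}(i).

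\smallskip
\emph{Pair-size stability.} Discard all but two members of $D$; the displayed conditions still hold. The triple is level, so both members of $D$ have $O(c)$ credits, and each member of $Z$ has at least $O(c)$ credits. Let $Y$ be a stable bundle in one of the three situations. If $z\in Z\setminus Y$, then $Y-c+z\subseteq Z\cup D$, so $(\{z\},Y\cap\{c\})$ blocks. Hence $Z\subseteq Y$.

In the first situation of (i), the same argument shows that $d\in Y$. Then $c\notin Y$, and $Y=Z\cup D$, as otherwise the other member of $D$ could be added. In the remaining two situations just one member of $D$ is available, and it is worse than $c$. If $c\notin Y$, then $(\{c\},Y\cap D)$ blocks. Hence $Y=Z+c$.

\smallskip
\emph{First-coalition stability.} Let $E'=(H\cup L)+c$. By Lemma~\ref{lem:greedy}(ii), it is enough to show that $Z\cup D$ has the most credits among bundles in $E'$, and that $Z+c$ has the most credits among bundles in $E'-d$, for each $d\in D$. The latter also covers (ii), because $Z+c+d\subseteq E'-d'$ for any $d'\in D-d$.

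Recall that $Z\cup D=H\cup L$, and let $Y\subseteq E'$ be a bundle. If $c\notin Y$, then $Y\subseteq H\cup L$. If $c\in Y$ and $Y$ omits some $h\in H$, then $O(Y)\le O(H\cup L)$ because $O(h)\ge O(c)$. If $H+c\subseteq Y$, then $L\setminus Y$ is a repair, so $O(L\setminus Y)\ge O(c)$, and again $O(Y)\le O(H\cup L)$.

By the minimality of our triple, the restriction of the type to $E'-d$ is {\sc fc}-regular. Order $E'-d$ by taking $H$ in non-increasing order of credits, then $c$, and then $L-d$ in the order of the scan above. Credits do not increase along this order, so it is the credit order of a student with these preferences. Its greedy bundle is $Z+c$, which has the most credits by Lemma~\ref{lem:opt}.
\end{proof}

A \emph{kernel} of a digraph is a set $U$ of vertices such that a vertex belongs to $U$ if and only if it has no out-neighbour in $U$. Deciding whether a digraph has a kernel is NP-complete, by a theorem of Chv\'atal \cite[Problem GT57]{GJ}. A directed triangle has no kernel. Theorem~\ref{thm:main}(b) therefore follows from the next proposition.

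\begin{proposition}\label{prop:kernel}
Let {\sc x} be one of {\sc ps}, {\sc fc} and {\sc p}, and fix a type that is not {\sc x}-regular. Given a digraph, one can construct in polynomial time an instance in which all students have this type and all upper quotas are $1$, with the following property. If the digraph has a kernel, then the instance has a pair-stable matching. Otherwise it has no {\sc x}-stable matching.
\end{proposition}
\begin{proof}
Take $Z$, $c$ and $D$ from Lemma~\ref{lem:obstruction}, and fix distinct $a,b\in D$. Every course of the instance is a copy of a member of $(Z\cup D)+c$, and credits and feasibility are inherited from the type.

For each vertex $w$, with $p$ incoming arcs, number those arcs from $1$ to $p$ and create copies $a_w^0,\dots,a_w^p$ of $a$. For each arc $e$, create a copy $b_e$ of $b$ and copies $c_e,c'_e$ of $c$. These are the \emph{named} courses. If $e=(v,w)$ is the $i$th arc entering $w$, create four students:
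\begin{align*}
s_e^1&: Z\succ a_w^{i-1}\succ c_e\succ b_e\succ D\setminus\{a,b\}, &
s_e^2&: Z\succ c_e\succ a_w^{i},\\
s_e^3&: Z\succ b_e\succ c'_e\succ D-b, &
s_e^4&: Z\succ c'_e\succ a_v^{0}.
\end{align*}
Each set in these lists stands for fresh copies that no other student finds acceptable. We call $s_e^1$ and $s_e^3$ \emph{switches}, and $s_e^2$ and $s_e^4$ \emph{relays}.

A student's \emph{input} is the first course after $Z$ on her list, and she is its \emph{reader}. The other students who list a named course are its \emph{writers}. Each named course has at most one reader, and it ranks its writers, in any order, above its reader. Each of $b_e$, $c_e$ and $c'_e$ has exactly one writer, who is a switch. All writers of the courses $a_w^i$ are relays. In a matching, call a named course \emph{released} if no writer holds it. An input is available to its reader exactly when it is released.

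Suppose first that $M$ is an {\sc x}-stable matching. A switch is ranked first by every course on her list other than her input. By Lemma~\ref{lem:obstruction}(i), she holds her copy of $Z\cup D$ if her input is released, and her copy of $Z+c$ otherwise. Hence, when $e$ is the $i$th arc entering $w$:
\begin{enumerate}
\item[(R1)] $c_e$ is released if and only if $a_w^{i-1}$ is released;
\item[(R2)] $b_e$ is released if and only if $a_w^{i-1}$ is not released;
\item[(R3)] $c'_e$ is released if and only if $b_e$ is released.
\end{enumerate}
A relay whose input is released holds her copy of $Z+c$. This follows from Lemma~\ref{lem:obstruction}(ii) if her last course is available, and otherwise her available set is itself a bundle. A relay whose input is not released holds her last course, unless a better writer holds it. Hence:
\begin{enumerate}
\item[(R4)] a named copy of $a$ is released if and only if the inputs of all its writers are released.
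\end{enumerate}
Let $U$ be the set of vertices $w$ for which $a_w^0$ is released. By (R1), (R4) and induction on $i$, the course $a_w^i$ is released if and only if $w\in U$. By (R2) and (R3), for $e=(v,w)$ the course $c'_e$ is released if and only if $w\notin U$. Applying (R4) to $a_v^0$ shows that $v\in U$ if and only if $v$ has no out-neighbour in $U$. So $U$ is a kernel.

Conversely, let $U$ be a kernel. For $w\in U$, mark all the courses $a_w^i$, and mark $c_e$ for each arc $e$ entering $w$. For $w\notin U$, mark $b_e$ and $c'_e$ for each arc $e$ entering $w$. Then (R1)--(R4) hold with ``marked'' in place of ``released''. Give each switch her copy of $Z\cup D$ if her input is marked, and of $Z+c$ otherwise. Give each relay her copy of $Z+c$ if her input is marked, and of $Z$ otherwise. Finally, give each unmarked named copy of $a$ to its best writer among those whose input is unmarked; such a writer exists by (R4).

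An unmarked named course is now held by exactly one writer and not by its reader, and a marked course is held by no writer. So this is a matching $M$, and the released courses are the marked ones. Each student $s$ holds $G_\succ(A_M(s))$. In particular, a relay who holds only her copy of $Z$ has lost both of her other courses to better students. By Lemma~\ref{lem:greedy}(i), $M$ is pair-stable.
\end{proof}

For timetables, the dichotomy has the following consequences.

\begin{corollary}\label{cor:timetable}
Suppose that students are constrained by credit limits and by pairs of clashing courses.
\begin{enumerate}
\item[(a)] If the clash graph on each class of courses with equal credits is a disjoint union of cliques, then a pair-size-stable matching exists and can be found in polynomial time. Clashes between courses with different credits may be arbitrary.
\item[(b)] Under each of the four definitions, deciding whether a stable matching exists is NP-complete when every course has one credit and upper quota $1$, every course runs in the morning, in the afternoon or all day, and every student has credit limit $2$ and lists at most three courses.
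\end{enumerate}
\end{corollary}
\begin{proof}
For (a), let $(H,L,c)$ be a level triple with $L\ne\emptyset$. At most one member of $L$ clashes with $c$, as two such members would clash with each other. Dropping that member, or any one member if there is none, is a repair. For (b), apply Proposition~\ref{prop:kernel} for {\sc ps} to the type of $s_1$ in Example~\ref{ex:clash}, with the level triple $(\emptyset,\{a,b\},c)$. Schedule each copy at the same time as its original. The problem is in NP because students' lists have bounded length.
\end{proof}

Rodr\'iguez and Manlove also proposed studying additive utilities. Given a utility function for each student, call a matching \emph{additively stable} if no student has a move $(B,D)$ with $O(B)\ge O(D)$ and $u(B)>u(D)$.

\begin{corollary}\label{cor:additive}
If every type in $\Gamma$ is {\sc fc}-regular, then in every $\Gamma$-instance one can find in polynomial time a matching that is additively stable for all utility functions simultaneously. Otherwise, it is NP-hard to decide whether a $\Gamma$-instance with given utility functions has an additively stable matching.
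\end{corollary}
\begin{proof}
In the first case, Algorithm~\ref{alg:rounds} gives each student $G_\rhd(A_M(s))$, and Lemma~\ref{lem:opt} applies. In the second, use the utilities $2^{-i}$, for which additive stability is first-coalition stability.
\end{proof}

\subsection{Two credit values}
We turn to coalition stability. Fix positive integers $k<\ell\le T$. In a \emph{$(k,\ell,T)$-instance}, every course has $k$ or $\ell$ credits, and the only constraint on each student is the credit limit $T$. The complexity of the problem is determined by the condition
\begin{equation}\label{eq:star}
0<\lfloor T/\ell\rfloor\cdot(\ell\bmod k)\le T\bmod k.\tag{$*$}
\end{equation}

\begin{theorem}\label{thm:two}
If \eqref{eq:star} holds, then every $(k,\ell,T)$-instance has a first-coalition-stable, and hence coalition-stable, matching, which can be found in polynomial time. If \eqref{eq:star} fails, then under each of coalition, first-coalition and pair stability, some $(k,\ell,T)$-instance has no stable matching and deciding existence is NP-complete, even if all upper quotas are $1$.
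\end{theorem}
\begin{proof}
Write $\ell=gk+\rho$ with $0\le\rho<k$.

Suppose that \eqref{eq:star} holds. For $0\le j\le\lfloor T/\ell\rfloor$ we have $j\rho\le T\bmod k$, so exactly $\lfloor T/k\rfloor-jg$ courses of $k$ credits fit alongside $j$ courses of $\ell$ credits. Let $(H,L,c)$ be a sorted triple with $L\neq\emptyset$. If some member of $L$ has $O(c)$ credits, then dropping it is a repair. Otherwise all members of $H+c$ have $\ell$ credits and all members of $L$ have $k$ credits. Dropping $\min(g,|L|)$ members of $L$ is then a repair, and it has at most $gk<\ell$ credits. So all the types that arise are {\sc fc}-regular, and Theorem~\ref{thm:main}(a) applies.

Now suppose that \eqref{eq:star} fails. The problems are in NP because bundles have bounded size. Let $i=0$ if $\rho=0$, and let $i=\lfloor(T\bmod k)/\rho\rfloor$ otherwise. In both cases $(i+1)\ell\le T$. Let $Z$ consist of $i$ courses of $\ell$ credits and enough courses of $k$ credits to make $T'=T-O(Z)$ lie in $[\ell,\ell+k)$. Put $t=\lfloor T'/k\rfloor$. If $\rho=0$, then $tk=\ell$. If $\rho>0$, then $T'\bmod k=(T\bmod k)-i\rho<\rho$, and together with $T'\ge\ell$ this gives $t>g$. In both cases,
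\begin{equation}\label{eq:residual}
t\ge2\qquad\text{and}\qquad \ell\le tk\le T'<\ell+k.
\end{equation}

We use the construction of Proposition~\ref{prop:kernel} with this set $Z$. The courses $a_w^j$ and $b_e$ have $k$ credits, and $c_e$ and $c'_e$ have $\ell$ credits. The relays are unchanged. Each switch $s$ now has the list
\[
s: Z\succ f_1\succ f_2\succ\dots\succ f_t\succ c\succ y.
\]
Here $f_1$ is her input and $f_2,\dots,f_t$ are new courses of $k$ credits. For $s=s_e^1$ we have $c=c_e$ and $y=b_e$. For $s=s_e^3$ we have $c=c'_e$, and $y$ is a new course of $k$ credits. We also give $s$ the \emph{helpers}
\[
h_j: W_j\succ f_j\succ f_{j+1}\qquad(1\le j<t),
\]
where $W_j$ consists of $\lfloor T/k\rfloor-1$ new courses of $k$ credits. Course $f_1$ ranks $h_1$ below $s$, and $h_1$ does not count as a writer. For $j\ge2$, course $f_j$ has the list $h_{j-1}\succ s\succ h_j$, with $h_t$ omitted. The purpose of the helpers is that whenever $s$ passes over one of the courses $f_j$, the next one is offered to her. For $t=2$, this device appears in the unstable gadget of Hu and Plaxton \cite{HP}.

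Let $M$ be a coalition-stable matching. The courses of $h_j$ all have equal credits, she has room for all but one of them, and $W_j+f_{j+1}$ is always available to her. So she holds $W_j+f_j$ if $f_j$ is available to her, and $W_j+f_{j+1}$ otherwise. It follows that
\begin{equation}\label{eq:chain}
f_{j+1}\text{ is available to }s\iff f_j\text{ is available to }s\text{ and }s\text{ does not hold it}.
\end{equation}
In particular, the bundle $Y=C_M(s)$ contains at most one of the courses $f_j$.

Suppose that $z\in Z\setminus Y$. If $Y\setminus Z$ contains a course with $O(z)$ credits, then $s$ blocks by exchanging it for $z$. If not, then $Y\setminus Z$ is $\{c\}$ or consists of at most two courses of $k$ credits, so by \eqref{eq:residual} she blocks by adding $z$. Hence $Z\subseteq Y$. The same argument shows that each relay holds her copy of $Z$. By \eqref{eq:residual}, a relay then holds her input and nothing further if it is released, and otherwise holds her last course if it is available. So (R4) holds.

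If $f_1$ is not released, then no $f_j$ is available to $s$, and $Y=Z+c$, since otherwise she could add $c$ or exchange $y$ for it. Suppose that $f_1$ is released. If $c\in Y$, then $Y=Z+c$ by \eqref{eq:residual}. All the courses $f_j$ are then available by \eqref{eq:chain}, and $(\{f_1,\dots,f_t\},\{c\})$ blocks by \eqref{eq:residual}. So $c\notin Y$, and then $y\in Y$, as otherwise $y$ could be added. This proves (R1)--(R3), and we obtain a kernel as before.

Conversely, given a kernel, mark the courses and assign the relays as before. Give each switch $Z+f_1+y$ if her input is marked, and $Z+c$ otherwise. Give each helper $h_j$ the bundle $W_j+f_{j+1}$. Then $f_j$ is unavailable to $h_j$, and $f_2,\dots,f_t$ are unavailable to the switch. By \eqref{eq:residual}, every student $s'$ holds $G_\succ(A_M(s'))$, so the matching is pair-stable.
\end{proof}

Condition \eqref{eq:star} fails whenever $k$ divides $\ell$ or $T$. For example, coalition stability is NP-hard for courses of $20$ and $40$ credits, or of $15$ and $20$ credits, under a limit of $120$. On the other hand, \eqref{eq:star} holds for $(k,\ell,T)=(2,5,7)$. There the bundles with credits $\{5,2\}$ and $\{2,2,2\}$ are both maximal, so the constraint is not a matroid. In that system a first-coalition-stable matching always exists, although pair stability is NP-hard.

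\section{Finding a maximum size stable matching}\label{sec:max}
In this section all courses rank students according to a \emph{master list}, and each student is constrained only by her credit limit. Credits may be written in binary.

Our algorithm serves the students in order and gives each a bundle of almost maximum size. The analysis of its ratio follows that of successive knapsack algorithms \cite{DKKSR}, and we use a trimming idea from approximation schemes for subset sum \cite{KMPS}. The additional point is that the bundle must be exactly stable, even though testing stability is co-NP-complete \cite[Theorem 1]{RM}.

\begin{theorem}\label{thm:approx}
Suppose that there is a master list of students and that students are constrained only by credit limits. For every $\varepsilon>0$ one can find, in time polynomial in the input size and $1/\varepsilon$, a first-coalition-stable matching whose size is at least $1/(2+\varepsilon)$ times that of any matching, stable or not.
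\end{theorem}
\begin{proof}
Choose $\delta=1/\lceil 2+2/\varepsilon\rceil$, so that $1/(1-2\delta)\le1+\varepsilon$. Consider a student with credit limit $T$. Given positive integers and an interval $[\alpha,\beta]$ with $\beta\le T$ and $\beta-\alpha\ge\delta T$, we can decide exactly whether some subset has its sum in the interval, as follows. Process the integers one by one, keeping a list of attainable sums that are at most $T$. Whenever three listed sums $\sigma_1<\sigma_2<\sigma_3$ satisfy $\sigma_3-\sigma_1\le\delta T$, delete $\sigma_2$. This is safe, because if $\sigma_2+\gamma$ lies in $[\alpha,\beta]$, then so does $\sigma_1+\gamma$ or $\sigma_3+\gamma$. The list always has $O(1/\delta)$ entries.

Serve the students in the order of the master list. For student $s$, let $T=T(s)$, and let $A$ be the set of her acceptable courses that still have a free seat and have at most $T$ credits. Apart from courses that she can never take, $A$ is her available set in the final matching $M$. Let $\sigma_s$ be the largest number of credits of a bundle in $A$. If $O(A)\le T$, give her all of $A$.

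Otherwise $\sigma_s>T/2$: either one course has more than $T/2$ credits, or we can add courses until the total first exceeds $T/2$. Find the least integer $j\ge1$ such that some subset of $A$ has its credit total in the window $[(1-j\delta)T,\,T]$. The lower end of this window is at least $\sigma_s-\delta T\ge(1-2\delta)\sigma_s$. Give $s$ the lexicographically best subset of $A$ whose total is in the window. To find it, scan $A$ in order of preference, and take a course whenever the test above shows that the selection can then be completed using later courses. A move blocking under {\sc fc} would produce a lexicographically better subset whose total is still in the window. So $M$ is first-coalition-stable.

Let $N$ be any matching. The pairs of $N$ whose course is full in $M$ contribute at most the size of $M$. The other courses held by $s$ in $N$ all had a free seat on her turn, so they have at most $\sigma_s\le(1+\varepsilon)O(C_M(s))$ credits in total. Summing over the students gives the result.
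\end{proof}

This is a $(2+\varepsilon)$-approximation under each of the three credit-preserving definitions. For the lower bound we use a theorem of Irving et al.\ \cite[Theorem 3.2]{IMS}. Consider $n$ men and $n$ women with incomplete lists, where the women follow a strict master list of men and the men follow a master list of women with ties. It is NP-complete to decide whether there is a perfect matching that is \emph{weakly stable}, meaning that no man and woman strictly prefer each other to their partners. We encode ties by credits as in \cite[Theorem 6]{RM}, and add two students who create the gap.

\begin{theorem}\label{thm:inapprox}
For each fixed $0<\varepsilon<1$, it is NP-hard to approximate a maximum size first-coalition-stable, coalition-stable or pair-size-stable matching within a factor of $2-\varepsilon$. This holds even if there are master lists on both sides, students are constrained only by credit limits, and all upper quotas are $1$.
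\end{theorem}
\begin{proof}
Take an instance of the problem above. Number the women $w_1,\dots,w_n$ along their master list, breaking ties arbitrarily, and replace $w_j$ by a course $c_j$. Give these courses the credits $n+1,\dots,2n$, in such a way that credits decrease from one indifference class to the next but increase with the index inside a class. Then $w_i$ is strictly above $w_j$ if and only if $i<j$ and $O(c_i)\ge O(c_j)$.

Replace each man by an \emph{ordinary} student with credit limit $2n$. She lists the corresponding courses by increasing index, followed by a common course $f$ of $n+1$ credits. She can hold only one course. So, under each of the three definitions, a matching of all the ordinary students to the courses $c_j$ gives none of them a blocking move if and only if it corresponds to a perfect weakly stable matching.

Let $Q=2n^2+n+1$ and $W=\lceil2Q/\varepsilon\rceil$. Add courses $a$ and $b$ with $O(a)=W+n+1$ and $O(b)=W$. At the end of the master list of students add $s$ and then $s'$, each with credit limit $W+n+1$, and with the lists
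\[
s: f\succ a\succ b,\qquad s': a.
\]
All upper quotas are $1$, and all students follow the order $c_1,\dots,c_n,f,a,b$.

If there is a perfect weakly stable matching, extend it by giving $\{f,b\}$ to $s$ and $a$ to $s'$. To claim $a$, student $s$ would have to drop $f$, which she prefers. So this matching is first-coalition-stable, and its size is at least $2W$.

Suppose that there is no perfect weakly stable matching, and let $M$ be pair-size-stable. Some ordinary student holds $f$. Otherwise $f$ would be available to all of them, so each would hold some $c_j$, and we would obtain a perfect weakly stable matching. Thus only $a$ and $b$ are available to $s$. She cannot hold both, and $a$ is both better and larger, so she holds just $a$. Then $s'$ is unmatched, and $M$ has size at most $W+Q$. As $(2-\varepsilon)(W+Q)<2W$, a $(2-\varepsilon)$-approximation would distinguish the two cases.
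\end{proof}

\section{Conclusion}\label{sec:conclusion}
For pair-size, first-coalition and pair stability, an exchange property of the students' constraints determines both whether a stable matching is guaranteed and, unless P $=$ NP, whether one can be found efficiently. The main question left open is the corresponding classification for coalition stability. By Theorem~\ref{thm:main}(a) that problem is tractable when all types are {\sc fc}-regular, and by Proposition~\ref{prop:kernel} it is NP-hard when some type is not {\sc ps}-regular. Theorem~\ref{thm:two} gives hard cases between these two conditions, and the following example gives a tractable one.

\begin{example}
Let all courses have $3$, $5$ or $7$ credits, and let the only constraint on each student be a credit limit of $8$. This is not {\sc fc}-regular, since a $7$-credit course displaces a $5$-credit and a $3$-credit course together. Run Algorithm~\ref{alg:rounds} with the courses of $5$ and $7$ credits in the first round and the others in the second. Both rounds give uniform matroids, so Lemma~\ref{lem:rounds} applies. If $(B,D)$ blocks the result under {\sc c}, then the first difference lies in $D$. As all of $B$ is preferred to all of $D$, the set $B$ contains only $3$-credit courses and $D$ contains a larger course. Since $O(D)\le O(B)\le8$, we get $O(B)=6$ and $O(D)=5$. But the greedy bundle then also contains a $3$-credit course, so the move would give the student $9$ credits. Hence a coalition-stable matching always exists.
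\end{example}

A second question concerns Theorem~\ref{thm:inapprox}, whose reduction uses polynomially large credits. It would be interesting to determine the approximation threshold with a master list when the set of credit values is fixed.

\end{document}
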